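# Consistency of AIC in semiparametric additive monotone regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Akaike criterion is inconsistent for variable selection in the classical linear model. We show that it is consistent for selecting the monotone terms of a semiparametric additive model when its penalty uses the data-dependent degrees of freedom of Rueda (2013). We assume Gaussian errors, a regular random design, a linear part that is always included, and a fixed number of relevant components with derivatives bounded away from zero and infinity. Consistency holds for any fixed number of irrelevant covariates, which may depend on the other covariates. If the irrelevant covariates are independent of each other and of the rest, their number $q$ may grow, and AIC is consistent if and only if $q=o(n^{1-\sqrt{2/e}}\sqrt{\log n})$. At this threshold the number of false selections is asymptotically Poisson. The main tool is that, with probability tending to one, adding irrelevant covariates in these ranges moves no jump of the relevant components.

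Keywords: additive models, isotonic regression, degrees of freedom, Akaike information criterion, variable selection.

## 1. Introduction

Additive monotone models are fitted without smoothing parameters, so the main decision left to the analyst is which covariates to include. This paper studies that decision when it is made with the Akaike criterion (AIC).

The observations follow the model

$$y_i=\alpha+x_i'\beta+\sum_{j\in M_0}h_j(z_{ji})+\varepsilon_i,\qquad i=1,\dots,n,\tag{1}$$

where $x_i\in\mathbb R^p$, each $h_j$ is increasing, and $\varepsilon\sim N(0,\sigma^2I)$ is independent of the covariates. Both $\sigma$ and the set $M_0$ are unknown. The candidates for monotone terms consist of $M_0$ and a set $J$ of $q\ge1$ irrelevant covariates.

Let $L_0$ be the span of the intercept and the linear covariates, and let $S_j$ be the cone of vectors that are nondecreasing in the order of $z_j$. For $M\subset M_0\cup J$, the least squares fit is the projection $\widehat\theta_M=p(y/K_M)$ onto $K_M=L_0+\sum_{j\in M}S_j$. Its residual sum of squares is $RSS_M$. Its degrees of freedom $D_M$ are the divergence of $y\mapsto\widehat\theta_M$.

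Meyer and Woodroofe (2000) introduced this measure of dimension in shape-restricted regression. Rueda (2013) computed it for $K_M$, built several AIC statistics from it and compared them by simulation, leaving tests of nested models for future work. Related criteria appear in Anraku (1999), Zhao and Peng (2002) and Meyer (2018), while Fang and Meinshausen (2012) select monotone terms with a total variation penalty. Asymptotic theory for the fitted components was developed by Mammen and Yu (2007) and Cheng (2009), and for lattice designs by Ren (2026).

These results do not say whether the criteria find $M_0$. The linear model suggests that they do not, since there AIC keeps an irrelevant covariate with limiting probability $P(\chi_1^2>2)\approx0.157$ (see Nishii (1984)). However, an irrelevant monotone term fitted alone has about $\log n$ jumps. In multivariate linear models, AIC can be consistent when each candidate brings a diverging number of parameters (Yanagihara et al. (2015)).

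The obstacle to using this idea here is that the relevant components have on the order of $n^{1/3}$ jumps, all of which are refitted when a covariate is added. Their number must be controlled to within $o(\log n)$. An approximation of the fitted functions with error $o_P(n^{-1/3})$ gives no such control.

We prove that, with probability tending to one, these jumps do not move at all. This yields the consistency of the criteria. For independent irrelevant covariates it also yields the exact number that AIC can reject, and a test for nested models.

Section 2 gives the assumptions and the results on degrees of freedom. Section 3 applies them to AIC and to testing, and Section 4 gives conclusions. The proofs are in the appendix.

## 2. Degrees of freedom

Write $\widehat\theta_M$ as a vector in $L_0$ plus one vector from each $S_j$, $j\in M$. Let $L_j^y$ be the space of vectors that are constant on the level sets, or *blocks*, of the $j$th term. Rueda (2013, Lemma 2.2) showed that, for almost every $y$,

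$$D_M=\dim\Big(L_0+\sum_{j\in M}L_j^y\Big).\tag{2}$$

Any representation may be used. Indeed, $\widehat\theta_M$ is the projection of $y$ onto the subspace in (2). There are finitely many such subspaces, and they give distinct projections for almost every $y$. By continuity, the subspace is then locally constant.

The fit depends on each $z_j$ only through its ranks, so we take its distribution to be uniform on $[0,1]$. The following assumption is made throughout.

**(A)** The rows of covariates are i.i.d. The set $M_0$, the parameters in (1) and the law of $(x,z_{M_0})$ do not depend on $n$. The vector $x$ is bounded and has a nonsingular covariance matrix. For some constant $C$, the conditional density of $(z_j)_{j\in M_0\cup J}$ given $x$ lies in $[1/C,C]$ and is $C$-Lipschitz in each $z_j$. Finally, $1/C\le h_j'\le C$ for $j\in M_0$.

Two situations are considered.

**(D)** The set $J$ and the joint law of the covariates are fixed. Any dependence allowed by (A) is permitted.

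**(I)** The $z_j$, $j\in J$, are independent of each other and of $(x,z_{M_0})$, and $q\le n^a$ for some $a<1/6$.

For $j\in J$, consider the univariate isotonic regression of the errors on $z_j$, and put

$$k_j=\text{number of jumps of }p(\varepsilon/S_j),\qquad T_j=\|p(\varepsilon/S_j)-\bar\varepsilon1\|^2/\sigma^2 .$$

The law of this pair is classical (Sparre Andersen (1954), Robertson et al. (1988)). The variable $k_j$ is distributed as a sum of independent Bernoulli variables with means $1/2,\dots,1/n$, and $T_j$ is $\chi^2_{k_j}$ given $k_j$.

**Theorem 2.1.** *Assume (A) and (I). There is $c>0$ such that, with probability tending to one, the following hold simultaneously for all $A\subset J$.*

*(i) The fit $\widehat\theta_{M_0\cup A}$ has a representation in which each component $j\in M_0$ jumps exactly where it does in the model $M_0$, and each component $j\in A$ jumps exactly where $p(\varepsilon/S_j)$ does.*

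*(ii) $D_{M_0\cup A}=D_{M_0}+\sum_{j\in A}k_j$.*

*(iii) $\big|RSS_{M_0}-RSS_{M_0\cup A}-\sigma^2\sum_{j\in A}T_j\big|\le n^{-c}$.*

**Theorem 2.2.** *Assume (A) and (D), and let $\emptyset\ne A\subset J$. With probability tending to one, $\widehat\theta_{M_0\cup A}$ has a representation in which each component $j\in M_0$ jumps exactly where it does in the model $M_0$. Moreover,*

$$D_{M_0\cup A}-D_{M_0}\ge(1-o_P(1))|A|\log n,\qquad RSS_{M_0}-RSS_{M_0\cup A}\le(1+o_P(1))\sigma^2|A|\log n .$$

**Remark.** The proofs attach to each possible jump a margin, which measures how far the data must move to create or remove it. Up to logarithmic factors, the margins of the relevant components are at least $n^{-1/3}$, while an irrelevant covariate disturbs a given margin by about $n^{-1/2}$. The ratio of these two scales gives the exponent $1/6$ in (I).

## 3. AIC statistics and nested tests

### 3.1. Discussion and definitions

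The criteria of Rueda (2013) evaluate the Gaussian log-likelihood $l$ at an estimate of the variance:

$$AIC_\lambda(M)=-2l(\widehat\theta_M,\widehat\sigma_M)+2\lambda D_M,\qquad\widehat\sigma_M^2=\frac{RSS_M}{n-d_M}.\tag{3}$$

Here $d_M$ is $0$, $D_M$ or $\min\{1.5D_M-0.5(p+1),n/2\}$. Our results hold for all three choices. The usual AIC has $\lambda=1$, and $\lambda=0.75$ is the other value studied in that paper. Let $\widehat M$ minimize (3) over all subsets of $M_0\cup J$.

For $\lambda>1/2$, define $\rho=\sqrt{2\lambda e^{1-2\lambda}}<1$ and $\pi_n=P(T_j>2\lambda k_j)$. It is shown in the appendix that

$$\pi_n\sim\frac{n^{\rho-1}}{(2\lambda-1)\,\Gamma(1+\rho)\sqrt{\pi\rho\log n}}.\tag{4}$$

### 3.2. Results

**Theorem 3.1.** *Under (A) and (D), $P(\widehat M=M_0)\to1$ for every $\lambda>1/2$.*

**Theorem 3.2.** *Assume (A) and let $\lambda>1/2$.*

*(i) If (I) holds and $q\pi_n\to\mu\in[0,\infty)$, then $P(\widehat M\supset M_0)\to1$, and $|\widehat M\setminus M_0|$ converges in law to a Poisson variable with mean $\mu$.*

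*(ii) Assume the independence in (I), with no bound on $q$. If $\rho>5/6$, which covers $1/2<\lambda\le1.05$, then*

$$P(\widehat M=M_0)\to1\iff q=o\big(n^{1-\rho}\sqrt{\log n}\big).$$

For the usual AIC the exponent is $1-\sqrt{2/e}\approx0.142$. For $\lambda=0.75$ it is about $0.046$. The convergence is slow: for $\lambda=1$ and $n=100$, $\pi_n$ is about $0.09$.

Theorem 2.1 also justifies a chi-square test with data-dependent degrees of freedom, of the kind studied by Susko (2013) in parametric problems.

**Corollary 3.3.** *Assume (A) and (I), and let $M=M_0\cup A$, where $A\subset J$ is nonempty and nonrandom. The test that compares $(RSS_{M_0}-RSS_M)/\widehat\sigma_M^2$ with an upper quantile of $\chi^2_{D_M-D_{M_0}}$ has asymptotically exact level.*

## 4. Conclusions and future research

Under (A), the degrees of freedom (2) make AIC a consistent selector among a fixed set of monotone terms, without a penalty coefficient that grows with $n$. With independent irrelevant covariates, the number that it can reject has been determined exactly. The choice among the three variance estimators does not affect these conclusions.

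We do not claim that the exponent $1/6$ is optimal. Because of it, the threshold is determined only for $\rho>5/6$. Larger penalties, a growing number of dependent candidates and non-Gaussian errors are not covered by the threshold result. The choice between a linear and a monotone form for the same covariate is also not treated.

## 5. APPENDIX

The plan is to construct the fit in a larger model with the relevant jumps held fixed, and then to verify that it is optimal. This device is familiar from the analysis of the Lasso (Wainwright (2009)). The main work is the lower bound on the margins in Lemma 5.4.

### 5.1. Notation and bounds on the design

Assume (A) and either (D) or (I). Put $\ell=\log n$, and write "whp" for "with probability tending to one". The notation $U\prec V$ means that, for some $C$, whp $U\le\ell^CV$ simultaneously for all indices, sets and vectors involved.

Let $R_j(i)$ be the rank of $z_{ji}$, and let $b_j(i)=\min\{R_j(i),n+1-R_j(i)\}$. An *interval* of $z_j$ is a set of observations with consecutive ranks. It is an *end interval* if it contains rank $1$ or $n$. We write $w(I)=\sum_{i\in I}w_i$, $\bar w_I=w(I)/|I|$ and $u_I=1_I/\sqrt{|I|}$.

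Let $\mathcal F_j$ be generated by $\varepsilon$ and all covariates except $z_j$. Exchanging $z_{ji}$ and $z_{ji'}$ changes the conditional density given $\mathcal F_j$ by a bounded factor. Hence

$$P(R_j(i)=m\mid\mathcal F_j)\le C/n,\qquad E(1/b_j(i)\mid\mathcal F_j)\le C\ell/n.\tag{5}$$

If a vector $g$ is attached to $z_j$, let $g^*$ be the function of $z_j$ that equals $g_i$ on $((R_j(i)-1)/n,R_j(i)/n]$. For $g\in L_0$, let $g^*$ be the corresponding affine function of $x$. Extend this by addition to sums, and define

$$[f,g]=nE(f^*g^*),\qquad\Delta(f,g)=\langle f,g\rangle-[f,g],$$

where the expectation is over a new row of covariates. Note that $\Delta$ vanishes on two vectors attached to the same $z_j$.

In a decomposition $f=f_0+\sum_jf_j$, we take $f_0\in L_0$, and each $f_j$ centred and attached to $z_j$. Put $N(f)^2=\|f_0\|^2+\sum_j\|f_j\|^2$. The design law dominates a multiple of the law under which $x$ and all the $z_j$ are independent. Therefore, whp,

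$$[f,f]\ge cN(f)^2.\tag{6}$$

Suppose that $g$ has no component attached to $z_j$. By (A), the supremum norm and the Lipschitz constant of $E(g^*\mid z_j)$ are at most

$$\Lambda(g)=C\sum_kE|g_k^*|\le C'\sum_k\|g_k\|/\sqrt n .$$

The *trend* of $g$ along $z_j$ is the vector with entries $[g,1_{\{i\}}]$, where $1_{\{i\}}$ is attached to $z_j$. Its consecutive entries differ by at most $\Lambda(g)/n$. The sum over an interval $I$ of $g$ minus its trend is $\Delta(g,1_I)$.

**Lemma 5.1.** *Whp, for all $j\ne k$, all intervals $I$ of $z_j$ and $B$ of $z_k$, and all $g,g'\in L_0$,*

$$|\Delta(1_I,1_B)|\le\ell^3\big(\sqrt{|I||B|/n}+1\{I\cap B\ne\emptyset\}\big),\qquad|\Delta(1_I,g)|\le\ell^3\|g\|\sqrt{|I|/n},$$

$$|\Delta(g,g')|\le\ell^3\|g\|\|g'\|/\sqrt n,\qquad|\varepsilon(I)|\le C\sqrt{\ell|I|}.$$

*Proof.* Apply Bernstein's inequality on a grid of mesh $n^{-2}$. Whp, every real interval or rectangle with expected count $m$ has count within $C(\sqrt{m\ell}+\ell)$ of $m$. If the count is zero, then $m\le C\ell$ and the second term can be dropped.

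Thus $I$ is the set of observations in a real interval whose length is $(|I|+O(\ell\sqrt{|I|}))/n$ and whose left end is within $C\sqrt{\ell/n}$ of its rank position. The same holds for $B$. The density is Lipschitz, so the expected count of the corresponding rectangle differs from $[1_I,1_B]$ by at most

$$C\ell^2\frac{|I||B|}n\big(|I|^{-1/2}+|B|^{-1/2}\big)\le C\ell^2\sqrt{|I||B|/n}.$$

This gives the first bound. The second follows in the same way with the bounded weights $x_i$. The last two follow from Hoeffding's inequality and the Gaussian tail bound. ∎

A monotone $g\in S_j$ satisfies $|g_i|\le\|g\|/\sqrt{b_j(i)}$. Expanding its positive and negative parts in end intervals and summing by parts gives

$$g=\sum_Bc_Bu_B,\qquad\sum_B|c_B|\le C\sqrt\ell\,\|g\|,\qquad\sum_B|c_B|\sqrt{|B|}=\|g\|_1.\tag{7}$$

Consequently, whp, for all $v_k\in S_k$ with $\|v_k\|\le\ell$ and all intervals $I$ of any $z_j$,

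$$\sum_{k\in J\setminus\{j\}}|\Delta(v_k,1_I)|\le\ell^5\Big(q\sqrt{|I|/n}+\sum_{k\in J\setminus\{j\}}\max_{i\in I}b_k(i)^{-1/2}\Big)\le\ell^7\big(q\sqrt{|I|/n}+1\big).\tag{8}$$

The last step is trivial under (D). Under (I) it is Bernstein's inequality: given $z_j$, the maxima are independent, lie in $[0,1]$, and have means at most $C\sqrt{\ell|I|/n}$ by (5).

### 5.2. First bounds on the fits

Put $\theta=E(y\mid x,z)$, $\widehat\theta=\widehat\theta_{M_0}$ and $e=\widehat\theta-\theta$. Let $\widehat h_j$ be the centred monotone components of any representation of $\widehat\theta$, and let $e_k$ be the resulting components of $e$. The partial residuals $Y_j=y-\widehat\theta+\widehat h_j$ satisfy $\widehat h_j=p(Y_j/S_j)$.

Ren (2026, Remark 2.4) notes that the uniform bound on the components used by Mammen and Yu (2007) lacks a complete proof. The version needed here is proved in part (ii).

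**Lemma 5.2.** *(i) Whp, $RSS_M\ge\|\varepsilon\|^2+cn$ for every $M\not\supset M_0$.*

*(ii) $\langle\varepsilon,e\rangle\prec\sqrt n$, $N(e)^2\prec\sqrt n$ and $\|e_k\|_\infty\prec1$.*

*(iii) For every interval $I$ and every $g\in L_0$, $|\Delta(e_k,1_I)|\prec n^{-1/8}\sqrt{|I|}+1$ and $|\Delta(e_k,g)|\prec n^{-1/8}\|g\|$.*

*Proof.* If end intervals of $z_j$ and $z_k$ share an observation $i$, the product of their lengths is at least $b_j(i)b_k(i)$. By (5), $E\sum_i1/(b_j(i)b_k(i))\le C\ell^2/n$. Lemma 5.1, (7) and the Cauchy–Schwarz inequality then give

$$|\Delta(f,g)|\prec qn^{-1/2}N(f)N(g)\tag{9}$$

when $f$ and $g$ have monotone components. The factor $q$ is absent if only $M_0$ is involved.

Since $\|\widehat\theta_M\|\le\|y\|$, (6) and (9) give $N(\widehat\theta_M)\le C\sqrt n$. By (7), $|\langle\varepsilon,\widehat\theta_M-\theta\rangle|\prec\sqrt{qn}$. If $M$ omits some $j\in M_0$, then $N(\widehat\theta_M-\theta)^2\ge cn$, and (6) and (9) give $\|\widehat\theta_M-\theta\|^2\ge c'n$. This proves (i).

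For $M=M_0$ we get $\|e\|^2\le\langle\varepsilon,e\rangle\prec\sqrt n$, and hence $N(e)^2\prec\sqrt n$. The extreme values of $\widehat h_j$ are means of $Y_j$ over end intervals, so

$$\|\widehat h_j\|_\infty\le\|y\|_\infty+C+C\sum_{k\in M_0\setminus\{j\}}\sum_i\frac{\sqrt{n/b_k(i)}}{b_j(i)}.$$

The double sum has mean $O(\ell)$ by (5). This proves (ii), and shows that $e_k$ has total variation $\prec1$ for $k\in M_0$.

For (iii), divide the order of $z_k$ into $\lceil n^{1/4}\rceil$ nearly equal intervals. Since $\|e_k\|_1/n\prec n^{-1/4}$, the vector $e_k$ is a combination of indicators of intervals of length at most $2n^{3/4}$, with absolute coefficients of sum $\prec1$. Now apply Lemma 5.1, which also covers $k=0$ directly. ∎

### 5.3. Where the jumps can occur

The *cut* $t\in\{1,\dots,n-1\}$ of $z_j$ separates ranks $t$ and $t+1$. If $I^-$ ends at rank $t$ and $I^+$ starts at rank $t+1$, the corresponding *contrast* of a vector $w$ is

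$$\frac{\bar w_{I^+}-\bar w_{I^-}}{|I^+|^{-1/2}+|I^-|^{-1/2}}.$$

It is unchanged by adding a constant to $w$, and its absolute value is at most $\max|\langle w,u_{I^\pm}\rangle|\le\|w\|$. By the max–min formula, $p(w/S_j)$ jumps at $t$ if and only if all contrasts at $t$ are positive. We then call $t$ a *knot* of $w$.

Let $C_1$ exceed by ten every logarithmic exponent in Lemma 5.2. Put $n_0=\lceil\ell^{2C_1+4}\rceil$ and $n_1=n^{2/3}\ell$. We use the following terms.

- The *margin* $\tau_{jt}(w)$ is the least contrast at $t$, where only intervals of length at most $n_1$ are used if $j\in M_0$. The largest absolute value of the same contrasts is $\|w\|_{jt}$.
- The *coarse margin* is the least contrast with both lengths at least $n_0$. It is $+\infty$ if there is none.
- A vector $w$ is *negligible* for $z_j$ if $|w(I)|\le n^{-1/10}\sqrt{|I|}+\ell^{C_1}$ for all intervals $I$ of $z_j$.

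Let $Y_j^o=\varepsilon+h_j(z_j)+R_j/n$ for $j\in M_0$, and $Y_j^o=\varepsilon$ for $j\in J$. For $\nu=1,2,3$, let $\mathcal K_j(\nu)$ be the set of cuts at which the coarse margin of $Y_j^o$ exceeds $-\nu/\ell$. The coarse contrasts of a negligible vector are smaller than $1/\ell$ in absolute value. This gives the following rule.

**(K)** If $Y_j^o-Y$ is a nondecreasing vector plus a negligible one, all knots of $Y$ lie in $\mathcal K_j(1)$.

Let $\psi_{jt}$ have the entry $\sqrt m-\sqrt{m-1}$ at the $m$th rank to the right of $t$, and its negative at the $m$th rank to the left. All its contrasts at $t$ equal one, and $\|\psi_{jt}\|^2\le C\ell$. Bounding the Gaussian likelihood ratio gives, for any Borel set $H$,

$$P(\varepsilon+\mu\in H)\le C'P(\varepsilon\in H)+n^{-10}\qquad\text{if }\|\mu\|\le C/\sqrt\ell.\tag{10}$$

Let $V_j$ be the space of step vectors with jumps only in $\mathcal K_j(2)$. Let $d_j(i,t)$ be the number of ranks from the cut $t$ to observation $i$, counting $i$. Put

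$$d_j(i)=\min_{t\in\mathcal K_j(2)}d_j(i,t),\qquad\Gamma_{jk}=\sum_i\frac1{d_j(i)d_k(i)}.$$

An interval $I$ of $z_j$ is *anchored* if $d_j(i)\le|I|$ for all $i\in I$. End intervals are anchored, and so are intervals adjacent to a cut in $\mathcal K_j(2)$.

**Lemma 5.3.** *(i) $E|\mathcal K_j(3)|\le\ell^Cm_j$, where $m_j=n^{1/3}$ for $j\in M_0$ and $m_j=1$ for $j\in J$.*

*(ii) With all sums taken over $j\ne k$,*

$$\sum_{j,k\in M_0}\Gamma_{jk}\prec n^{-1/3},\quad\sum_{j\in J,\,k\in M_0}\Gamma_{jk}\prec qn^{-2/3},\quad\sum_{j,k\in J}\Gamma_{jk}\prec\frac{q^2}n,\quad\sum_{j\in J}\sum_i\frac{(e)_i^2}{d_j(i)}\prec qn^{-1/2},$$

*where $(e)_i$ is the $i$th entry of $e$.*

*(iii) Whp, for $j\in M_0$, the knots of $Y_j$ lie in $\mathcal K_j(1)$ and the blocks of $\widehat h_j$ have length at most $n_1$.*

*(iv) Whp, $\|f\|^2\ge cN(f)^2$ whenever $f_k\in V_k$ for all $k\in M_0\cup J$. If also $f_k=0$ for $k\in J$, then $\|f-f_j\|_{jt}\prec n^{-1/6}\|f\|$ for $j\in M_0$ and $t\in\mathcal K_j(2)$.*

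*Proof.* (i) Suppose that $t\in\mathcal K_j(3)$ and $n_0\le t\le n-n_0$. Put $Y=Y_j^o+3\psi_{jt}/\ell$. Among means of $Y$ over intervals of length at least $n_0$ adjacent to $t$, some number $s$ strictly separates the left means from the right means. Every minimizer of the partial sums of $Y-s1$ is therefore within $n_0$ of $t$. The first minimizer is a knot of $Y$.

By (10), $P(t\in\mathcal K_j(3))$ is at most $n^{-10}$ plus $C$ times the probability that $Y_j^o$ has a knot within $n_0$ of $t$. Now sum over $t$. The expected number of knots of $Y_j^o$ is at most $\ell$ for $j\in J$. For $j\in M_0$ it is $O(n^{1/3})$, by the bound of Meyer and Woodroofe (2000, Theorem 1) for a Gaussian vector whose mean is monotone with bounded range.

(ii) Suppose that $\|\varepsilon\|_\infty\le\ell$. Exchanging $z_{ji}$ and $z_{ji'}$ only exchanges two errors in the ordered sequence $Y_j^o$. This changes each coarse margin by at most $2\ell/\sqrt{n_0}<1/\ell$. Averaging over $i'$ gives

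$$P(R_j(i)=m,\ t\in\mathcal K_j(2)\mid\mathcal F_j)\le Cn^{-1}P(t\in\mathcal K_j(3)\mid\mathcal F_j).$$

Hence $E(1/d_j(i)\mid\mathcal F_j)\le C\ell\zeta_j/n$, where $\zeta_j=E(|\mathcal K_j(3)|\mid\mathcal F_j)\prec m_j$. The last bound is uniform in $j$, because under (I) all $\zeta_j$, $j\in J$, are the same function of $\varepsilon$.

The function $d_k$ is $\mathcal F_j$-measurable and $\sum_i1/d_k(i)\le C\ell|\mathcal K_k(2)|$. For $j\in J$, the vector $e$ is $\mathcal F_j$-measurable and $\|e\|^2\prec\sqrt n$. Markov's inequality gives the four bounds.

(iii) Up to a constant, $Y_j^o-Y_j=R_j/n+e-e_j$. By Lemma 5.2, $\Lambda(e-e_j)=o(1)$, and $e-e_j$ minus its trend is negligible. So (K) applies.

On an interval $B$ longer than $n_1$, the mean of $Y_j$ over the right half exceeds that over the left half by at least $c|B|/n-C\sqrt{\ell/|B|}>0$. Such an interval cannot be a block.

(iv) Expand $g\in V_k$ in the normalized indicators of the cells cut out by $\mathcal K_k(2)$. By Lemma 5.1, for an anchored interval $I$ of $z_j$ and for $g'\in V_j$, $j\ne k$,

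$$\begin{aligned}|\Delta(u_I,g)|&\le\ell^3\|g\|\big(\sqrt{\dim V_k/n}+\sqrt{\Gamma_{jk}}\big),\\|\Delta(g',g)|&\le\ell^3\|g'\|\|g\|\big(\sqrt{\dim V_j\dim V_k/n}+\sqrt{\Gamma_{jk}}\big).\end{aligned}\tag{11}$$

For $g\in L_0$, these hold with $\dim V_k$ replaced by $1$ and $\Gamma_{jk}$ by $0$. Parts (i) and (ii) give $|\Delta(f,f)|\prec n^{-1/6}N(f)^2$, and (6) proves the first claim.

For the second, the trend of $g=f-f_j$ contributes at most $C\Lambda(g)n_1^{3/2}/n=C\ell^{3/2}\Lambda(g)$ to $\|g\|_{jt}$. The remainder is bounded by (11). ∎

### 5.4. Lower bounds on the margins

**Lemma 5.4.** *For $j\in M_0$, $\sum_{t\in\mathcal K_j(1)}\tau_{jt}(Y_j)^{-2}\prec n^{2/3}$. For $j\in J$ and $t\in\mathcal K_j(1)$, $|\tau_{jt}(\varepsilon)|^{-1}\prec q$.*

*Proof.* Let $\mathcal G$ be the event on which parts (iii) and (iv) of Lemma 5.3 hold, with the last bound in the form $\|f-f_j\|_{jt}\le n^{-1/7}\|f\|$. On $\mathcal G$ the representation of $\widehat\theta$ is unique. Fix the design, $j\in M_0$, $t$ and $\eta>0$. Put $\psi=\psi_{jt}$, $s_0=1/(\ell\|\psi\|)$ and

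$$H=\{\varepsilon\in\mathcal G:\ t\in\mathcal K_j(1),\ |\tau_{jt}(Y_j)|\le\eta\}.$$

Suppose that $\varepsilon$ and $\varepsilon+s\psi$ both belong to $H$, with $|s|\le s_0$. No coarse margin changes by more than $1/\ell$ between them. Thus both fits have all their jumps in the sets $\mathcal K_k(2)$ computed at $\varepsilon$.

The difference $f$ of the two fits has norm at most $|s|\|\psi\|$, and the partial residuals differ by $s\psi-(f-f_j)$. The first term changes the margin by exactly $s$. The second changes it by at most $n^{-1/7}|s|\|\psi\|\le|s|/2$. Hence $|s|\le4\eta$.

It follows that the translates $H+5m\eta\psi$, for integers $0\le m\le s_0/(5\eta)$, are disjoint. They all lie in $\{t\in\mathcal K_j(2)\}$. Applying (10) to each and averaging gives

$$P(H)\le C\ell^{3/2}\eta\,P(t\in\mathcal K_j(2))+n^{-10}.$$

So, on $\mathcal G$, the expected number of $t\in\mathcal K_j(1)$ with $|\tau_{jt}(Y_j)|\le\eta$ is at most $\ell^Cn^{1/3}\eta+n^{-9}$. Whp there is none for $\eta_*=\ell^{-C-1}n^{-1/3}$. Integrating the bound against $2\eta^{-3}d\eta$ over $\eta>\eta_*$ proves the first claim.

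For $j\in J$, we have $\tau_{jt}(\varepsilon+s\psi)=\tau_{jt}(\varepsilon)+s$. The same argument bounds the expected count, summed over $j\in J$, by $q(\ell^C\eta+n^{-9})$. This proves the second claim. ∎

### 5.5. The relevant jumps do not move

Let $F$ be the subspace in (2) for $M=M_0$, and let $P_F$ be its orthogonal projector. Then $\widehat\theta=P_Fy$ and $D_{M_0}=\dim F\prec n^{1/3}$. By (11) and Lemma 5.3, there are $\varrho_j\ge n^{-1/3}$, $j\in J$, such that whp

$$|\Delta(u_B,g)|\le\varrho_j\|g\|\ \text{ for $g\in F$ and anchored intervals $B$ of $z_j$},\qquad\sum_{j\in J}\varrho_j^2\prec qn^{-2/3}.\tag{12}$$

**Lemma 5.5.** *For an anchored interval $B$ of $z_j$, $j\in J$, let $f_B$ be the projection of $u_B$ onto $F$ for the form $[\cdot,\cdot]$. Whp, every component of every $f_B$ has supremum norm at most $C\sqrt{|B|}/n$, and the step components have total variation at most $C\sqrt{|B|}/n$. Moreover, $\|P_Fu_B-f_B\|\prec\varrho_j$.*

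*Proof.* By (A), $0\le E(u_B^*\mid x,z_{M_0})\le C\sqrt{|B|}/n$. Hence $N(f_B)\le C\sqrt{|B|/n}$ by (6). The normal equations show that $f_{B,k}^*$ consists of the block averages of

$$E(u_B^*-f_B^*+f_{B,k}^*\mid z_k).$$

This function has supremum norm and Lipschitz constant at most $C\sqrt{|B|}/n$, which proves the first claim.

Each step component of $f_B$ is therefore a combination of interval indicators with absolute coefficients of sum $O(n^{-1/2})$. Lemma 5.1 gives $|\Delta(f_B,g)|\prec n^{-1/3}\|g\|$ for $g\in F$. Since $\langle u_B-f_B,g\rangle=\Delta(u_B,g)-\Delta(f_B,g)$, the second claim follows from (12). ∎

**Lemma 5.6.** *Whp the following holds for all $v=\sum_{k\in J}v_k$ with centred $v_k\in S_k$ and $\|v_k\|\le\ell$. The projection $p(y-v/K_{M_0})$ equals $P_F(y-v)$, and its components have the same jumps as those of $\widehat\theta$.*

*Proof.* Put $f=P_Fv$. By (7) and Lemma 5.5, $f=f'+f''$ with both terms in $F$. The components of $f'$ have supremum norm $\prec qn^{-1/2}$, its step components have total variation $\prec qn^{-1/2}$, and $\|f''\|\prec qn^{-1/3}$.

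For $j\in M_0$, the partial residual of the candidate $\widehat\theta-f$ is $Y_j-w$, where

$$w=w'-(f''-f_j''),\qquad w'=v-(f'-f_j').$$

We have $\Lambda(w')\prec qn^{-1/2}$, and (8) and Lemma 5.1 bound the interval sums of $w'$ minus its trend. As in Lemma 5.3(iii), rule (K) shows that the knots of $Y_j-w$ lie in $\mathcal K_j(1)$.

For $t\in\mathcal K_j(1)$, use the trend bound and the first inequality in (8) for $w'$, and Lemma 5.3(iv) for $f''$. This gives

$$\|w\|_{jt}\prec qn^{-1/2}+\sqrt q\,\xi_t,\qquad\xi_t^2=\sum_{k\in J}\sum_i\frac1{b_k(i)d_j(i,t)}.$$

Given $(\varepsilon,x,z_{M_0})$, the margins of $Y_j$ are fixed and $\xi_t^2$ has mean at most $C\ell^2q/n$, by (5). Lemma 5.4 and Markov's inequality therefore give

$$\max_{t\in\mathcal K_j(1)}\frac{\|w\|_{jt}^2}{\tau_{jt}(Y_j)^2}\prec q^2n^{-1/3}.$$

The right side is at most a negative power of $n$, so whp none of these margins changes sign.

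A cut in $\mathcal K_j(1)$ inside an old block had a negative margin, because the block has length at most $n_1$. It is thus not a new knot.

Conversely, fit $Y_j-w$ isotonically on each old block separately. The two fitted values adjacent to an old knot are means over adjacent intervals of length at most $n_1$, so they increase strictly. The concatenated fit is then monotone, and hence is the global isotonic fit. So every old knot remains a knot.

Thus $p(Y_j-w/S_j)$ consists of averages over the old blocks. By the normal equations it equals $\widehat h_j-f_j$. The candidate satisfies the optimality conditions for $L_0$ and for every $S_j$, $j\in M_0$, as required. ∎

For $A\subset J$, now choose centred $v_j\in S_j$, $j\in A$, to minimize $\|(I-P_F)(y-v)\|$, where $v=\sum_{j\in A}v_j$. Put $V=N(v)$. The optimality conditions give

$$G:=\|(I-P_F)v\|^2=\langle\varepsilon-e,v\rangle,\qquad v_j=p(\varepsilon-w_j/S_j),\qquad w_j=e-P_Fv+\sum_{k\ne j}v_k.\tag{13}$$

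If $\max_j\|v_j\|\le\ell$, Lemma 5.6 shows that $P_F(y-v)+v$ satisfies all the optimality conditions for $M_0\cup A$. It is then the fit in that model, its relevant jumps are unchanged, and $RSS_{M_0}-RSS_{M_0\cup A}=G$.

Finally, let $g$ be any sum of centred monotone vectors indexed by $J$. Apply (6) to $g-P_Fg$, and bound the three kinds of $\Delta$ terms by (9), (11) and (12). Whp, for all such $g$,

$$\|(I-P_F)g\|^2\ge cN(g)^2.\tag{14}$$

### 5.6. Proof of Theorem 2.1

Put $\delta=\sqrt q\,n^{-1/4}$, so that $q\delta\le n^{-c}$ for some $c>0$. Since $E2^{k_j}=(n+1)/2$ and $Ee^{T_j/4}=E2^{k_j/2}$, whp all $k_j$ and $T_j$ are at most $C\ell$.

Whp, for all intervals $I$ of all $z_j$, $j\in J$,

$$\big|e(I)-|I|\bar e\big|\le C\ell\Big(\|e\|\sqrt{|I|/n}+\max_{i\in I}|(e)_i|\Big).\tag{15}$$

To see this, note that $I$ is a simple random sample given $e$. Apply Bernstein's inequality to each of the at most $n$ vectors obtained by setting the entries above a given absolute level to zero. Then use the level $\max_{i\in I}|(e)_i|$. If $m$ entries were removed, $I$ misses all of them, so whp $m|I|/n\le C\ell$. Their removal changes $|I|\bar e$ by at most $|I|\sqrt m\|e\|/n$, which gives (15).

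Let $I$ be anchored, and let $\tilde u_I$ be $u_I$ centred. By (15) and Lemma 5.3(ii), $|\langle e,\tilde u_I\rangle|\prec\delta$. Then (7), (13) and (14) give

$$cV^2\le\sum_{j\in A}\|v_j\|\big(\sigma\sqrt{T_j}+o(1)\big),$$

so $V\prec\sqrt q$.

Under (I), each $f_B$ is the constant vector $\bar u_B1$, and $[v_k,u_I]=0$ for $k\ne j$. Lemmas 5.1, 5.3(ii) and 5.5 give

$$\|P_Fv\|\prec\sum_k\|v_k\|\varrho_k\prec qn^{-1/3},\qquad\sum_{k\ne j}|\langle v_k,u_I\rangle|\prec\sum_{k\ne j}\|v_k\|\big(n^{-1/2}+\sqrt{\Gamma_{jk}}\big)\prec q^{3/2}n^{-1/2}.$$

Both rates are at most $\delta$. Hence

$$|\langle w_j,\tilde u_I\rangle|\prec\delta\quad\text{for every anchored interval $I$ of $z_j$}.\tag{16}$$

Since $\|v_j\|^2=\langle\varepsilon-w_j,v_j\rangle$, it follows that $\|v_j\|\le\sigma\sqrt{T_j}+o(1)\le\ell$. So Lemma 5.6 applies.

By (8), (15) and the bound on $P_Fv$, the centred vector $w_j$ is negligible for $z_j$. Rule (K) puts the knots of both $\varepsilon$ and $\varepsilon-w_j$ in $\mathcal K_j(1)$. At these cuts, (16) and Lemma 5.4 give $\|w_j\|_{jt}/|\tau_{jt}(\varepsilon)|\prec q\delta$. The two sets of knots therefore agree, which proves (i). Part (ii) follows from (2) and the linear independence in Lemma 5.3(iv).

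Let $W_j$ be the space of centred vectors that are constant on the blocks of $p(\varepsilon/S_j)$, and let $P_j$ be its projector. Then $v_j=P_j(\varepsilon-w_j)$ and $\|P_j\varepsilon\|^2=\sigma^2T_j$. The blocks are anchored and number $O(\ell)$, so $\|P_jw_j\|+\|P_je\|\prec\delta$. By (13), $|G-\sigma^2\sum_{j\in A}T_j|\prec q\delta$, which proves (iii). None of the events used depends on $A$. ∎

### 5.7. Proof of Theorem 2.2

We first show that, uniformly over anchored intervals $B$ of $z_j$, $j\in J$, whp

$$|\langle e,u_B\rangle|\le O_P(1)\sqrt{|B|/n}+n^{-1/20}.\tag{17}$$

If $|B|\le n^{1/8}$, then $\langle e,u_B\rangle^2\le|B|\sum_i(e)_i^2/d_j(i)\prec n^{-3/8}$. Otherwise, use $\varepsilon-e\perp F$ to write

$$\langle e,u_B\rangle=\langle\varepsilon,f_B\rangle+\Delta(e,u_B-f_B)+[e,u_B-f_B].$$

The first term is $O_P(1)\sqrt{|B|/n}$, by Lemma 5.5, summation by parts and Kolmogorov's inequality. The second is $\prec n^{-1/16}$ in absolute value, by Lemma 5.2(iii).

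In the third, $e_0$ contributes zero. The function $E(u_B^*-f_B^*\mid z_k)$ is a Lipschitz function minus its block averages, so it is $O(n^{-1/2}n_1/n)$. Since $E|e_k^*|\prec n^{-1/4}$, the third term is $\prec n^{-1/12}$ in absolute value. This proves (17).

Next, let $S_j^{(m)}$ consist of the vectors in $S_j$ that are constant on the first $m$ ranks and on the last $m$ ranks. The $i$th entry of $p(\varepsilon/S_j^{(m)})$ lies between two means over end intervals of length at least $\max\{m,b_j(i)\}$. Doob's inequality for reversed martingales gives

$$E\|p(\varepsilon/S_j^{(m)})\|^2\le C\log(en/m).\tag{18}$$

By Stein's identity, the expected number of blocks of this fit satisfies a bound of the same form.

*The residual sum of squares.* Put $a(g)=\|g\|_1/\sqrt n\le\|g\|$. Let $g$ and $g'$ be monotone vectors attached to different irrelevant covariates. By (7), Lemma 5.5, (17) and (9), whp

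$$\|P_Fg\|\le Ca(g)+n^{-1/4}\|g\|,\qquad|\langle e,g\rangle|\le O_P(1)\|g\|,$$

$$|\langle g,g'\rangle|\le Ca(g)a(g')+n^{-1/4}\|g\|\|g'\|.$$

With $T=\sum_{j\in A}T_j=(1+o_P(1))|A|\ell$, it follows that

$$cV^2\le G\le V\big(\sigma\sqrt T+O_P(1)\big),\qquad V^2\le G+C\sum_ja(v_j)^2+o_P(1).\tag{19}$$

In particular, $V=O_P(\sqrt\ell)$ and Lemma 5.6 applies.

Take $m=\lceil n/\ell^2\rceil$. Split $v_j=v_j'+v_j''$ into centred monotone parts, where $v_j'\in S_j^{(m)}$ carries the jumps at cuts $m,\dots,n-m$. Both parts are monotone, so $\langle v_j',v_j''\rangle\ge0$. As $v_j''$ is constant outside $2m$ ranks, $a(v_j'')\le CV/\ell=o_P(1)$.

The residual is orthogonal to $v'=\sum_jv_j'$. With $v''=v-v'$, (14) and (18) give

$$cN(v')^2\le\langle\varepsilon-e,v'\rangle-\langle(I-P_F)v'',v'\rangle\le O_P(\sqrt{\log\ell})\,N(v').$$

Hence $a(v_j)=O_P(\sqrt{\log\ell})$. Then (19) yields $G\le(1+o_P(1))\sigma^2|A|\ell$.

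*The degrees of freedom.* For an anchored interval $I$ of $z_j$, (17) and Lemmas 5.1, 5.3(ii) and 5.5 give

$$|w_j(I)|/|I|\prec n^{-1/2}+n^{-1/20}|I|^{-1/2}.$$

Fix $\gamma\in(0,1)$, and let $t$ be a knot of $\varepsilon$ with $\min(t,n-t)\le n^{1-\gamma}$. One of the two intervals in each contrast at $t$ has length at most $n^{1-\gamma}$. Therefore $\|w_j\|_{jt}\prec n^{-\gamma/2}+n^{-1/20}$. By Lemma 5.4, whp $v_j$ jumps at all these cuts.

Every other knot of $\varepsilon$ is a jump of $p(\varepsilon/S_j^{(m)})$ for $m=\lfloor n^{1-\gamma}\rfloor$, because pooling the ends only removes contrasts. The expected number of these knots is at most $C(1+\gamma\ell)$.

By (2) and Lemma 5.3(iv), $D_{M_0\cup A}-D_{M_0}$ is at least the total number of retained knots. Since $k_j/\ell\to1$ in probability and $\gamma$ is arbitrary, the theorem follows. ∎

### 5.8. Proofs for Section 3

Up to a constant,

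$$AIC_\lambda(M)=n\log RSS_M+2\lambda D_M+\{-n\log(1-d_M/n)-d_M\}.$$

The term in braces is nonnegative. It tends to zero in probability when $D_M\prec n^{1/3}$. Lemma 5.2(ii) gives $|RSS_{M_0}/n-\sigma^2|\prec n^{-1/2}$. By Lemma 5.2(i), whp every $M\not\supset M_0$ has a larger criterion than $M_0$.

*Proof of Theorem 3.1.* By Theorem 2.2, for each nonempty $A\subset J$,

$$AIC_\lambda(M_0\cup A)-AIC_\lambda(M_0)\ge(2\lambda-1-o_P(1))|A|\ell .$$

There are finitely many such sets. ∎

*Proof of (4).* Let $p_k=P(\chi_k^2>2\lambda k)$, with $p_0=0$. Stirling's formula gives $p_k\sim\rho^k/((2\lambda-1)\sqrt{\pi k})$. Also,

$$E\rho^{k_j}=\prod_{i=2}^n\Big(1+\frac{\rho-1}i\Big)\sim\frac{n^{\rho-1}}{\Gamma(1+\rho)}.$$

Under the law tilted by $\rho^{k_j}$, the variable $k_j$ is a sum of independent Bernoulli variables with mean $\rho\ell+O(1)$. Chernoff's inequality shows that the tilted mean of $p_{k_j}\rho^{-k_j}$ is asymptotic to $((2\lambda-1)\sqrt{\pi\rho\ell})^{-1}$. ∎

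The last two proofs use a classical consequence of the cycle lemma (Spitzer (1956); see Abramson and Pitman (2011)). For almost every $\varepsilon$, a given partition of the observations is the block partition of the isotonic fit for exactly $\prod_B(|B|-1)!$ orders. Indeed, the blocks must be placed by increasing mean, and exactly one rotation of each cyclic order of a block produces no jump.

Hence, under (I), the spaces $W_j$ are independent of each other and of $\varepsilon$, and their law is invariant under permutations. In particular,

$$E\operatorname{tr}(P_jP_k)=(Ek_j)^2/(n-1)\le C\ell^2/n,\qquad j\ne k.\tag{20}$$

*Proof of Theorem 3.2.* (i) By Theorem 2.1, there is a sequence $\eta_n\to0$ such that, whp, for all $A\subset J$,

$$\Big|AIC_\lambda(M_0\cup A)-AIC_\lambda(M_0)-\sum_{j\in A}(2\lambda k_j-T_j)\Big|\le\eta_n.\tag{21}$$

For $k\ge1$, the $\chi_k^2$ density near $2\lambda k$ is at most $Cp_k$. Since $P(k_j=0)=1/n$,

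$$P\big(|T_j-2\lambda k_j|\le2\eta_n\text{ for some }j\in J\big)\le q/n+C\eta_nq\pi_n\to0 .$$

So whp $\widehat M=M_0\cup\{j\in J:T_j>2\lambda k_j\}$. This settles the case $\mu=0$.

If $\mu>0$, then $\pi_n\ge cn^{-1/6}$. Given $\varepsilon$, the events $H_j=\{T_j>2\lambda k_j\}$ are independent with a common probability $\pi(\varepsilon)$. It suffices to show that $\pi(\varepsilon)/\pi_n\to1$ in probability.

By (20), $P(\|P_jP_k\|>\ell^{-2})\le C\ell^6/n=o(\pi_n^2)$. On the complement we use Gaussian hypercontractivity (Nelson (1973)). It states that if two jointly Gaussian standard vectors have cross-covariance of norm at most $r$, then events $H,H'$ determined by them satisfy $P(H\cap H')\le\{P(H)P(H')\}^{1/(1+r)}$. Thus

$$P(H_j\cap H_k\mid W_j,W_k)\le(p_{k_j}p_{k_k})^{1/(1+\ell^{-2})}\le(1+o(1))p_{k_j}p_{k_k}+n^{-1}.$$

Therefore $E\pi(\varepsilon)^2\le(1+o(1))\pi_n^2$. As $E\pi(\varepsilon)=\pi_n$, the claim follows.

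(ii) If $q\pi_n\to0$, then (I) holds by (4) and $\rho>5/6$, and part (i) gives consistency. Otherwise, pass to a subsequence and retain only $q'\le q$ irrelevant covariates, with $q'\pi_n\to\mu$ for some $\mu\in(0,\infty)$. These satisfy (I). By the proof of (i), with limiting probability $1-e^{-\mu}$ some model that uses them has a strictly smaller criterion than $M_0$. Hence the full search is not consistent. ∎

*Proof of Corollary 3.3.* By (20), $\sum_{j\ne k}\|P_jP_k\|^2\prec q^2/n$. So whp $W=\sum_{j\in A}W_j$ has dimension $\sum_{j\in A}k_j$, and

$$\Big|\|p(\varepsilon/W)\|^2/\sigma^2-\sum_{j\in A}T_j\Big|\prec q^2n^{-1/2}.$$

Also $|\widehat\sigma_M^2-\sigma^2|\prec n^{-1/2}$. By Theorem 2.1, the test statistic is $\|p(\varepsilon/W)\|^2/\sigma^2+o_P(1)$, and whp $D_M-D_{M_0}=\dim W\ge2$. Given $W$, the leading term is exactly $\chi^2_{\dim W}$. Chi-square densities with at least two degrees of freedom are uniformly bounded, which completes the proof. ∎
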